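\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\pre}{\mathsf{pre}}
\DeclareMathOperator{\post}{\mathsf{post}}
\newcommand{\Rsim}{R_{\mathrm{sim}}}
\newcommand{\Psim}{P_{\mathrm{sim}}}
\newcommand{\Reach}{\post^*(I)}
\newcommand{\Ubad}{U_{\mathit{bad}}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\step}{\xrightarrow{a}}
\SetKwBlock{Nif}{nif}{fin}
\SetKwBlock{Loop}{loop}{end}

\title{Reachable Simulations by Coinduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the correctness theorem of Ganty, Manini and Ranzato
for the reachable simulation problem. It rests on one observation: when their
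algorithm stops, the states it has marked are closed under transitions, so the
current relation restricted to them is a simulation. The same observation
handles their symbolic algorithm and their variant for the simulation
partition. The proof applies to every terminating execution on any labeled
transition system, finite or infinite, and does not need the convergence
assumption under which their preprint treats infinite systems.
\end{abstract}

\noindent\textbf{Keywords:} Simulation, Reachability, Coinduction, Symbolic
Algorithm.

\section{Introduction}

Given a labeled transition system, the \emph{reachable simulation problem} of
Ganty, Manini and Ranzato~\cite{GMR22} asks for the principals of the simulation
preorder, and the blocks of the simulation partition, that contain a reachable
state. Here the principal of a state is the set of states that simulate it.
Their algorithm alternates between enlarging a set $\sigma$ of reachable states
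and shrinking a relation $R$ that contains the simulation preorder. It shrinks
$R(x)$ only when $x$ is \emph{marked}, meaning that $R(x)$ meets $\sigma$. Their
main theorem says that, at termination, the principals of the marked states are
exactly the reachable principals, and that their blocks include all the
reachable blocks.

The proof in~\cite{GMR22} is indirect. It runs a second, global simulation
algorithm on the output, considers the first marked principal that this run
modifies, and reaches a contradiction by a case analysis. The argument is carried
out once for each of three algorithms. It depends on the convergence of the
second algorithm, so the theorems are stated for finite systems and are then
extended to infinite ones under an extra hypothesis
\cite[Assumption~A.1 and Appendix~F]{GMR22}. We show that the second algorithm
can be dispensed with, because the output already contains a simulation that
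certifies it.

\paragraph{Contributions.}
In Section~\ref{sec:explicit} we prove the correctness
theorem~\cite[Theorem~4.1]{GMR22} for all terminating executions on arbitrary
systems. The only facts we use about the simulation preorder are that it is a
preorder and that it is the greatest simulation. The proof also identifies
exactly which blocks are returned. In Section~\ref{sec:symbolic} we obtain the
correctness of the symbolic algorithm~\cite[Theorem~5.2]{GMR22} as an instance,
and Appendix~\ref{sec:partition} derives the theorem for the partition
variant~\cite[Theorem~B.1]{GMR22} from the same lemma. Both are again proved for
terminating executions on arbitrary systems. For completeness,
Appendix~\ref{sec:aux} proves termination on finite systems and gives a shortened
form of the undecidability reduction of~\cite[Theorem~3.5]{GMR22}. We make no
termination claim for infinite systems.

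\paragraph{Applications.}
The symbolic algorithm is intended for infinite systems, and its output can now
be trusted whenever it stops, with no convergence property to check. Also, the
explicit and the symbolic algorithm return the same principals and blocks,
whatever choices they make. This explains why the block counts $r^1$ and $r^2$
in~\cite[Appendix~G]{GMR22} agree on all five benchmarks on which both
algorithms finished.

\paragraph{Related Work.}
The closest work is~\cite{GMR22}, from which we take the algorithms and their
invariant. The one-step calculation in Lemma~\ref{lem:closure} and our use of
transitivity also occur inside the proofs given there. What we add is to read
that calculation as a closure property of the whole set of marked states and to
conclude by coinduction. The work of~\cite{GMR22} has later conference and
journal versions~\cite{GMR24,GMR25}. We have not been able to consult their full
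texts, so our comparisons and theorem numbers refer to the arXiv text.

Interleaving reachability with refinement goes back, for bisimulation, to
Bouajjani, Fernandez and Halbwachs~\cite{BFH90} and to Lee and
Yannakakis~\cite{LY92}. The refinement of principals is the one used by
Henzinger, Henzinger and Kopke~\cite{HHK95}. Proving similarity by exhibiting a
simulation is the method of Milner and Park~\cite{Mil71,Par81}. The principle
that a partial solution is exact on a stable set of unknowns closed under
dependencies is familiar from local fixpoint solvers~\cite{FS96,LS98}; a recent
form, for finite systems of equations over Noetherian posets,
is~\cite[Theorem~16]{BBLT26}. Lemma~\ref{lem:closure} follows this principle,
and is proved directly from the definitions.

\section{Background}

\paragraph{Relations and Partitions.}
Let $R\subseteq\Sigma\times\Sigma$ and $S\subseteq\Sigma$. The \emph{principal}
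of $x$ is $R(x)=\{y\mid(x,y)\in R\}$, and we write
\[
R(S)=\bigcup_{x\in S}R(x),\qquad
R^{-1}(S)=\{x\mid R(x)\cap S\neq\varnothing\},\qquad
R^S=\{R(x)\mid x\in R^{-1}(S)\}.
\]
A partition $P$, possibly infinite, is identified with its equivalence relation.
Thus $P(x)$ is the block of $x$, and $P^S$ is the set of blocks that meet $S$.
We denote by $P_R$ the partition in which $x$ and $y$ share a block iff
$R(x)=R(y)$.

\paragraph{Simulation.}
A \emph{transition system} $G=(\Sigma,I,L,\to)$ has states $\Sigma$, initial
states $I\subseteq\Sigma$, labels $L$ and transitions $x\step x'$ with $a\in L$.
Any of these sets may be infinite. We write $\pre_a(S)$ for the set of states
with an $a$-successor in $S$, $\post(S)$ for the set of all successors of states
in $S$, and $\Reach$ for the set of reachable states. A relation $R$ is
\emph{stable on} $D\subseteq\Sigma$ if
\[
R(x)\subseteq\pre_a(R(x'))\qquad\text{whenever $x\in D$ and $x\step x'$}.
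\]
Fix an initial preorder $R_i$ on $\Sigma$. A \emph{simulation} is a relation
contained in $R_i$ and stable on $\Sigma$. The identity is a simulation, and
simulations are closed under composition and arbitrary unions. Hence there is a
greatest simulation $\Rsim$, and it is a preorder. The \emph{simulation
partition} $\Psim$ consists of the classes of $\Rsim\cap\Rsim^{-1}$. Since
$\Rsim$ is a preorder, $\Psim=P_{\Rsim}$. The \emph{reachable principals} are
the elements of $\Rsim^{\Reach}$, and the \emph{reachable blocks} are those of
$\Psim^{\Reach}$.

\section{Correctness of the Reachable Simulation Algorithm}\label{sec:explicit}

Algorithm~\ref{alg:explicit} is the first algorithm of~\cite{GMR22}. The
\textbf{nif} statement executes any one command whose guard is true. As
in~\cite{GMR22}, the steps are set-theoretic operations, and no representation
of the sets is fixed.

\begin{algorithm}[ht]
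\caption{The explicit algorithm of~\cite{GMR22}}\label{alg:explicit}
\KwIn{A system $G$, a preorder $R_i$, a set $\sigma_i\subseteq\Reach$.}
$R:=R_i$; $\sigma:=\sigma_i$\;
\Loop{
$U:=\{R(x)\mid R(x)\cap\sigma=\varnothing,\
  R(x)\cap(I\cup\post(\sigma))\neq\varnothing\}$\;
$V:=\{\tuple{a,x,x'}\mid R(x)\cap\sigma\neq\varnothing,\ x\step x',\
  R(x)\not\subseteq\pre_a(R(x'))\}$\;
\Nif{
$U\neq\varnothing\longrightarrow$ \emph{Search}: choose $X\in U$ and
  $s\in X\cap(I\cup\post(\sigma))$; $\sigma:=\sigma\cup\{s\}$\;
$V\neq\varnothing\longrightarrow$ \emph{Refine}: choose $\tuple{a,x,x'}\in V$;
  $R(x):=R(x)\cap\pre_a(R(x'))$\;
$U=V=\varnothing\longrightarrow$ \Return{$\tuple{R,\sigma}$}\;
}}
\end{algorithm}

The algorithm maintains the invariant
\begin{equation}\label{eq:inv}\tag{Inv}
\Rsim\subseteq R\subseteq R_i\qquad\text{and}\qquad\sigma\subseteq\Reach .
\end{equation}
Indeed, this holds initially, \emph{Search} adds only a reachable state, and
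\emph{Refine} removes no pair of $\Rsim$ because
\begin{equation}\label{eq:safe}
\Rsim(x)\subseteq\pre_a(\Rsim(x'))\subseteq\pre_a(R(x'))
\qquad\text{whenever } x\step x'.
\end{equation}
The marked states form the set $R^{-1}(\sigma)$, and the exit test
$U=V=\varnothing$ reads
\begin{equation}\label{eq:exit}\tag{Exit}
R^{-1}(I\cup\post(\sigma))\subseteq R^{-1}(\sigma)
\qquad\text{and}\qquad R\text{ is stable on }R^{-1}(\sigma).
\end{equation}
These two conditions are all that we need to know about an execution.

\begin{theorem}[\textbf{Correctness of Algorithm~\ref{alg:explicit}}]
\label{thm:main}
Let $G$ be any transition system and $R_i$ any preorder on its states. Let
$\tuple{R,\sigma}$ be an output of Algorithm~\ref{alg:explicit} or, more
generally, any pair satisfying \eqref{eq:inv} and \eqref{eq:exit}. Then
\begin{gather}
\Rsim^{\Reach}=R^\sigma,\label{eq:a}\\
\Psim^{\Reach}\subseteq\{B\in\Psim\mid\Rsim(B)\cap\Reach\neq\varnothing\}
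=\{B\in P_R\mid R(B)\cap\sigma\neq\varnothing\}.\label{eq:b}
\end{gather}
\end{theorem}

For finite $\Sigma$, and with the middle term of \eqref{eq:b} left out, this
is~\cite[Theorem~4.1]{GMR22}. The key step is the following lemma. Here we use
it with $D=R^{-1}(\sigma)$, and Appendix~\ref{sec:partition} uses it with a
smaller set.

\begin{lemma}[\textbf{Closure}]\label{lem:closure}
Assume \eqref{eq:inv}, and let $R$ be stable on a set $D$ with
$I\cup R^{-1}(\post(\sigma))\subseteq D\subseteq R^{-1}(\sigma)$. Then
$\Reach\subseteq D$, and $R(x)=\Rsim(x)$ for all $x\in D$.
\end{lemma}

\begin{proof}
Let $x\in D$ and $x\step x'$, and pick $s\in R(x)\cap\sigma$. By stability, $s$
has a successor in $R(x')$, so $x'\in R^{-1}(\post(\sigma))\subseteq D$. Thus
$D$ is closed under transitions. Since it contains $I$, it contains $\Reach$.

Now $R'=R\cap(D\times\Sigma)\subseteq R_i$ is a simulation: given $x\step x'$,
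either $R'(x)$ is empty, or $x,x'\in D$ and stability is the required inclusion.
Hence $R'\subseteq\Rsim\subseteq R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=R^{-1}(\sigma)$. As $R\supseteq\Rsim$ is reflexive, we have
$I\subseteq R^{-1}(I)$, so \eqref{eq:exit} gives the hypotheses of
Lemma~\ref{lem:closure}. We claim that
\begin{equation}\label{eq:marked}
R^{-1}(\sigma)=\Rsim^{-1}(\Reach).
\end{equation}
If $x\in D$, then $\Rsim(x)=R(x)$ meets $\sigma\subseteq\Reach$. Conversely, let
$\Rsim(x)$ contain a reachable state $y$. Then $y\in D$, so $R(y)$ meets
$\sigma$. By transitivity $R(y)=\Rsim(y)\subseteq\Rsim(x)\subseteq R(x)$, and so
$x\in D$. This proves \eqref{eq:marked}, and both sides of \eqref{eq:a} are
therefore $\{R(x)\mid x\in D\}$.

Next, let $x\in D$. By \eqref{eq:marked}, each of the equalities $R(y)=R(x)$ and
$\Rsim(y)=\Rsim(x)$ forces $y\in D$. Since $R$ and $\Rsim$ agree on $D$, the two
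equalities are equivalent, that is, $P_R(x)=\Psim(x)$. So the last two sets in
\eqref{eq:b} are both $\{\Psim(x)\mid x\in D\}$, which contains
$\Psim^{\Reach}$ because $\Reach\subseteq D$.
\end{proof}

The hypothesis used in~\cite{GMR22} for infinite systems is that each pair of
$R_i\smallsetminus\Rsim$ can be removed from $R_i$ by finitely many updates
$R(x):=R(x)\cap\pre_a(R(x'))$ with $x\step x'$. A standard infinitely branching
system shows that it can fail on an input for which
Algorithm~\ref{alg:explicit} terminates.

\begin{example}
Take $\Sigma=\{e,p,q\}\cup\mathbb N$, $I=\{e\}$ and a single label, with
transitions $p\to p$, $q\to n$ and $n+1\to n$ for all $n\in\mathbb N$. Let $R_i$
be the equivalence with classes $\{e\}$ and $\Sigma\smallsetminus\{e\}$. An
infinite path starts from $p$ and none starts from $q$, so $q\notin\Rsim(p)$.
However, by induction on $k$, after any $k$ updates $R(p)$ still contains $q$
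and all $n\geq k$. The hypothesis thus fails. Yet from $\sigma_i=\varnothing$
the algorithm stops after one \emph{Search}, and Theorem~\ref{thm:main} applies.
\end{example}

\section{2PR Triples and the Symbolic Algorithm}\label{sec:symbolic}

A \emph{2PR triple}~\cite{GMR22} $\tuple{P,\tau,Q}$ consists of two partitions
$P,Q$ of $\Sigma$ and a map $\tau$ that assigns a set of blocks of $Q$ to each
block of $P$. It encodes the relation $R(x)=\cup\tau(P(x))$.
Algorithm~\ref{alg:symbolic} works on this encoding, which lets it refine
infinitely many principals in one step.

\begin{algorithm}[ht]
\caption{The symbolic algorithm of~\cite{GMR22}}\label{alg:symbolic}
\KwIn{A system $G$, a preorder $R_i$, a set $\sigma_i\subseteq\Reach$.}
$P:=P_{R_i}$; $Q:=P_{R_i^{-1}}$; $\sigma:=\sigma_i$;
$\tau(B):=\{C\in Q\mid C\subseteq R_i(B)\}$ for all $B\in P$\;
\Loop{
$U:=\{B\in P\mid\cup\tau(B)\cap\sigma=\varnothing,\
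  \cup\tau(B)\cap(I\cup\post(\sigma))\neq\varnothing\}$\;
$V:=\{\tuple{a,B,C}\in L\times P^2\mid\cup\tau(B)\cap\sigma\neq\varnothing,$
  $B\cap\pre_a(C)\neq\varnothing,$
  $\cup\tau(B)\not\subseteq\pre_a(\cup\tau(C))\}$\;
\Nif{
$U\neq\varnothing\longrightarrow$ \emph{Search}: choose $B\in U$ and
  $s\in\cup\tau(B)\cap(I\cup\post(\sigma))$; $\sigma:=\sigma\cup\{s\}$\;
$V\neq\varnothing\longrightarrow$ \emph{Refine}: choose $\tuple{a,B,C}\in V$\;
\Indp
$S:=\pre_a(\cup\tau(C))$; $B':=B\cap\pre_a(C)$\;
split $B$ in $P$ into $B'$ and (if nonempty) $B\smallsetminus B'$, each
  inheriting $\tau(B)$\;\label{ln:splitP}
split every $X\in\tau(B')$ that meets both $S$ and its complement into
  $X\cap S$ and $X\smallsetminus S$, in $Q$ and in all values of
  $\tau$\;\label{ln:splitQ}
$\tau(B'):=\{E\in\tau(B')\mid E\subseteq S\}$\;\label{ln:drop}
\Indm
$U=V=\varnothing\longrightarrow$ \Return{$\tuple{P,\tau,Q,\sigma}$}\;
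}}
\end{algorithm}

\begin{theorem}[\textbf{Correctness of Algorithm~\ref{alg:symbolic}}]
\label{thm:symbolic}
Let $\tuple{P,\tau,Q,\sigma}$ be an output of Algorithm~\ref{alg:symbolic} on
any transition system, and let $R$ be the relation it encodes. Then
\eqref{eq:a} and \eqref{eq:b} hold. In particular,
\begin{equation}\label{eq:sym}
\Psim^{\Reach}\subseteq
\{B\in P_R\mid\exists E\in P.\ E\subseteq B,\
\cup\tau(E)\cap\sigma\neq\varnothing\}.
\end{equation}
\end{theorem}

\begin{proof}
We check \eqref{eq:inv} and \eqref{eq:exit}. Since $y\in R_i(x)$ iff
$x\in R_i^{-1}(y)$, each $R_i(x)$ is a union of blocks of $P_{R_i^{-1}}$. So the
initial triple encodes $R_i$. \emph{Search} adds only a reachable state.

In \emph{Refine}, lines~\ref{ln:splitP} and~\ref{ln:splitQ} do not change $R$,
and they leave each block of $\tau(B')$ inside $S$ or disjoint from $S$. Hence
line~\ref{ln:drop} replaces $R(x)$ by $R(x)\cap S$ for all $x\in B'$, and
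changes no other principal. Each such $x$ has an $a$-successor $x'\in C$, and
$S=\pre_a(R(x'))$ for the relation $R$ before the step. By \eqref{eq:safe}, the
step preserves \eqref{eq:inv}.

We have $\cup\tau(B)=R(x)$ for all $x\in B$, and $B$ meets $\pre_a(C)$ iff
$x\step x'$ for some $x\in B$ and $x'\in C$. So the test $U=V=\varnothing$ is
again \eqref{eq:exit}, and Theorem~\ref{thm:main} applies. Finally, each
$B\in P_R$ is a union of blocks $E\in P$ with $\cup\tau(E)=R(B)$, so the
right-hand sides of \eqref{eq:b} and \eqref{eq:sym} coincide.
\end{proof}

\section{Conclusion and Future Work}

The correctness of the algorithms of~\cite{GMR22} comes down to the fact that,
at termination, the marked states are closed under transitions. Finiteness is
needed only to guarantee termination. Theorem~\ref{thm:main} does not depend on
how the final pair was obtained, so it also covers any other strategy that
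preserves \eqref{eq:inv} and stops at \eqref{eq:exit}. One could, for instance,
add to $\sigma$ reachable states found by testing, or remove from $R$ any pairs
known to lie outside $\Rsim$. It remains to be studied on which classes of
infinite systems such strategies terminate.

\appendix

\section{Correctness of the Partition Variant}\label{sec:partition}

The inclusion in \eqref{eq:b} can be strict~\cite[Example~4.3]{GMR22}.
Algorithm~\ref{alg:partition}, which is~\cite[Algorithm~5]{GMR22} with its
subroutine written inline, avoids this by marking $x$ only when $R(x)=R(s)$ for
some $s\in\sigma$. The marked states then form the set $P_R(\sigma)$.

\begin{algorithm}[ht]
\caption{The partition variant of~\cite{GMR22}}\label{alg:partition}
\KwIn{A system $G$, a preorder $R_i$, a set $\sigma_i$ with
  $I\subseteq\sigma_i\subseteq\Reach$.}
$R:=R_i$; $\sigma:=\sigma_i$; $\Ubad:=\varnothing$\;
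\Loop{
$U:=R^{-1}(\post(\sigma))\smallsetminus P_R(\sigma)$\;
$V:=\{\tuple{a,x,x'}\mid x\in P_R(\sigma),\ x\step x',\
  R(x)\not\subseteq\pre_a(R(x'))\}$\;
\Nif{
$U\smallsetminus\Ubad\neq\varnothing\longrightarrow$ \emph{Search}: choose
  $x\in U\smallsetminus\Ubad$;
  $S:=(R(x)\cap\post(\sigma))\smallsetminus\sigma$\;
\Indp
\textbf{if} $S\neq\varnothing$ \textbf{then} add some $s\in S$ to $\sigma$ and
  empty $\Ubad$ \textbf{else} add $x$ to $\Ubad$\;
\Indm
$V\neq\varnothing\longrightarrow$ \emph{Refine}: choose $\tuple{a,x,x'}\in V$;
  $R(x):=R(x)\cap\pre_a(R(x'))$; empty $\Ubad$\;
$U=\Ubad\neq\varnothing$ and $V=\varnothing\longrightarrow$ \emph{Expand}:\\
\Indp
\textbf{if} $\post(\sigma)\not\subseteq\sigma$ \textbf{then} add
  $\post(\sigma)$ to $\sigma$ and empty $\Ubad$\;
\textbf{else} run the \emph{Refine} step of Algorithm~\ref{alg:explicit} while
  it is enabled, then \Return{$\tuple{R,\sigma}$}\;\label{ln:ret1}
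\Indm
$U=V=\varnothing\longrightarrow$ \Return{$\tuple{R,\sigma}$}\;\label{ln:ret2}
}}
\end{algorithm}

\begin{theorem}[\textbf{Correctness of Algorithm~\ref{alg:partition}}]
Let $\tuple{R,\sigma}$ be an output of Algorithm~\ref{alg:partition} on any
transition system, and let $P=P_R$. Then
\begin{align}
\{\Rsim(x)\mid x\in\Reach\}&=\{R(s)\mid s\in\sigma\},\label{eq:p1}\\
\{B\cap\Reach\mid B\in\Psim^{\Reach}\}&=\{B\cap\Reach\mid B\in P^\sigma\},
\label{eq:p2}\\
\Psim^{\Reach}&=\{\Psim(B)\mid B\in P^\sigma\}.\label{eq:p3}
\end{align}
\end{theorem}

\begin{proof}
Condition \eqref{eq:inv} holds as before. Let $D=P(\sigma)$. Since $R$ is
reflexive, $I\subseteq\sigma\subseteq D\subseteq R^{-1}(\sigma)$. If the
algorithm returns at line~\ref{ln:ret2}, then Lemma~\ref{lem:closure} applies to
$D$. If it returns at line~\ref{ln:ret1}, then
$I\cup\post(\sigma)\subseteq\sigma$, so $\Reach=\sigma\subseteq D$ and the lemma
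applies to $R^{-1}(\sigma)\supseteq D$. In both cases $\Reach\subseteq D$, and
$R$ agrees with $\Rsim$ on $D$.

Every reachable $x$ thus satisfies $\Rsim(x)=R(x)=R(s)=\Rsim(s)$ for some
$s\in\sigma$. As $\sigma\subseteq\Reach$, this gives \eqref{eq:p1} and
$\Psim^{\Reach}=\{\Psim(s)\mid s\in\sigma\}$. For $s\in\sigma$ we have
$P(s)\subseteq D$, so the agreement on $D$ gives $P(s)=\Psim(s)\cap D$.
Intersecting with $\Reach$ yields \eqref{eq:p2}. It also follows that
$\Psim(P(s))=\Psim(s)$, which yields \eqref{eq:p3}.
\end{proof}

\section{Termination and Undecidability}\label{sec:aux}

Both results of this appendix are due to~\cite{GMR22}, and neither is used
above.

\begin{theorem}[\textbf{Termination}]
If $\Sigma$ is finite, then every execution of Algorithms~\ref{alg:explicit},
\ref{alg:symbolic} and~\ref{alg:partition} terminates.
\end{theorem}

\begin{proof}
Let $m=|R|+|\Sigma\smallsetminus\sigma|$. In Algorithms~\ref{alg:explicit}
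and~\ref{alg:symbolic}, \emph{Search} adds a new state to $\sigma$ and
\emph{Refine} removes at least one pair from $R$, so $m$ decreases. In
Algorithm~\ref{alg:partition}, the pair $(m,|\Sigma\smallsetminus\Ubad|)$
decreases lexicographically at every step. Some guard is always true there,
since $\Ubad$ is emptied whenever the main loop changes $R$ or $\sigma$, and
hence $\Ubad\subseteq U$.
\end{proof}

A \emph{2-counter machine} has finitely many control states, among them an
initial state $q_0$ and a nonempty set $H\not\ni q_0$ of halting states. Its
transitions increment, decrement or test for zero one of two counters with
values in $\mathbb N$. Its configurations form a transition system with a single
label and initial state $(q_0,0,0)$. Whether a configuration with control state
in $H$ is reachable is undecidable~\cite[Chapter~14]{Min67}. We follow the
reduction of~\cite{GMR22}, replacing its auxiliary states by one sink.

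\begin{theorem}[\textbf{Undecidability}]
Given a 2-counter machine, it is undecidable whether all blocks of $\Psim$ are
reachable, even if $R_i=\Sigma\times\Sigma$ and $\Psim$ has two blocks.
\end{theorem}

\begin{proof}
Delete all transitions leaving $H$, and add a non-halting control state $z$.
From every non-halting control state, $z$ included, add a transition to $z$ that
increments the first counter. This does not affect halting. Let $N$ be the set
of non-halting configurations. Each element of $N$ has a successor in $N$, and
the other configurations have no successor. Hence the relation with $R(x)=N$ for
$x\in N$ and $R(x)=\Sigma$ for $x\notin N$ is a simulation. It is the greatest
one, since a state without successors cannot simulate a state that has one. Thus
$\Psim=\{N,\Sigma\smallsetminus N\}$, and both blocks are reachable iff the
machine halts.
\end{proof}

\end{document}
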